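# On the number of observations needed for estimation in Gaussian graphical models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum likelihood estimator in a Gaussian graphical model is known to exist with probability one once the number of observations reaches the colouring number of the graph. We show that when neighbourhoods overlap little, the decisive quantity is instead π, the largest number of parameters per variable in an induced submodel. This may be as small as half the colouring number. If any two closed neighbourhoods share at most t vertices, then n observations suffice whenever n ≥ π + 1 + t log(1 + n/t). Conversely, if t = o(π), then {1 − o(1)}π observations are needed unless the graph has a small, dense, bipartite subgraph. In particular, the threshold is {1 + o(1)}π for all graphs without four-cycles. No regularity, expansion or randomness is assumed. We also show that the corresponding question for all samples in general position is NP-hard.

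## 1. Introduction

A sparse Gaussian graphical model can be fitted by maximum likelihood from far fewer observations than variables. The least number for which the estimator exists with probability one is the *maximum likelihood threshold* $\operatorname{mlt}(\mathcal G)$ of the graph. The problem of reading this number from the graph goes back to Dempster (1972) and Buhl (1993); see Bernstein (2026) for a survey.

The standard combinatorial upper bound is the colouring number $\operatorname{col}(\mathcal G)$, the least $k$ such that every subgraph has a vertex of degree below $k$ (Ben-David, 2015; Gross and Sullivant, 2018). Højsgaard and Lauritzen (2021) turn this bound into a starting value for neighbourhood coordinate descent and point out the lack of a simple condition that is both necessary and sufficient. In the other direction, Bernstein et al. (2024) bound the threshold from below through globally rigid subgraphs. Combined with theorems of Mader (1972) and Villányi (2025), this gives a lower bound of order $\operatorname{col}(\mathcal G)^{1/2}$.

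A statistician might first try counting parameters. The submodel on a set $A$ of variables has $|A|+|E(A)|$ parameters, where $E(A)$ is the set of edges within $A$, and the data supply $n|A|$ numbers. This suggests the threshold
$$\pi(\mathcal G)=\max_{\emptyset\ne A\subseteq V}\frac{|A|+|E(A)|}{|A|},$$
which can be computed by network flows. We have $\pi\le\operatorname{col}\le2\pi-1$, with equality on the right for regular graphs. A parameter count is correct for generic linear concentration models (Bernstein et al., 2023), but graphical models are far from generic. The number $\pi$ is too small by a factor of about two for complete graphs, and too large by an unbounded factor for complete bipartite graphs (Blekherman and Sinn, 2019).

We prove that these examples exhibit the only two ways in which the count can fail to leading order: neighbourhoods with large overlap, and small dense bipartite subgraphs. Theorem 1 bounds the threshold from above and Theorem 2 from below. For every graph without four-cycles they give
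$$\pi-O\{\pi^{2/3}(\log\pi)^{1/3}\}\le\operatorname{mlt}(\mathcal G)\le\pi+O(\log\pi),$$
uniformly in the number of variables and in the maximal degree.

The closest earlier results concern the rigidity of random graphs (Peled and Peleg, 2024; Peled, 2026) and of expanders and pseudorandom graphs (Krivelevich et al., 2026). Our arguments apply to a fixed graph, which may be highly irregular and poorly connected.

## 2. Existence of the estimate

### 2.1. The likelihood equations

Let $\mathcal G=(V,E)$ be a simple graph. We write $\operatorname{bd}(u)$ for the set of neighbours of $u$ and $\operatorname{cl}(u)=\operatorname{bd}(u)\cup\{u\}$. Throughout, $t$ is a positive integer such that
$$|\operatorname{cl}(u)\cap\operatorname{cl}(v)|\le t\qquad(u\ne v).\tag{1}$$
We may take $t=3$ if $\mathcal G$ has no four-cycle as a subgraph. We may take $t=2$ for graphs of girth at least five and for rectangular grids of any dimension.

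The data form a $V\times n$ matrix $X$ with independent columns from a nonsingular normal distribution with mean zero, and $S=XX^\top/n$. If the mean is estimated, $n$ should be read as the degrees of freedom. For a symmetric matrix $M$, let $M(\mathcal G)$ agree with $M$ on the diagonal and the edges and be zero elsewhere.

The estimate exists if and only if some positive definite $\Sigma$ satisfies $\Sigma(\mathcal G)=S(\mathcal G)$ (Dempster, 1972). Equivalently, there is no nonzero positive semidefinite $K=K(\mathcal G)$ with $KX=0$ (Bernstein et al., 2024).

### 2.2. Stresses and flexes

We shall work with subgraphs $H$ of $\mathcal G^\circ$, where the circle means that a loop is added at each vertex. A loop counts as one edge and makes its vertex its own neighbour. Neighbours and degrees refer to $H$.

By (1), two vertices of $H$ have at most $t$ common neighbours. If $H$ has average degree at least $\delta\ge1$, counting pairs of neighbours and using convexity therefore gives
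$$\delta(\delta-1)\le t\,|V(H)|.\tag{2}$$

A matrix is *generic* if its entries are algebraically independent over the rationals. The data are generic with probability one. Fix a generic matrix with rows indexed by $V$ and sufficiently many columns. At *level* $l$, the symbol $X$ denotes its first $l$ columns, restricted to $V(H)$, and $x_v\in\mathbb R^l$ is row $v$.

Let $\mathbb S(H)$ be the space of symmetric matrices supported on the edges of $H$. The *stresses* and *flexes* at level $l$ are the elements of
$$L_l(H)=\{K\in\mathbb S(H):KX=0\},$$
$$F_l(H)=\{Z\in\mathbb R^{V(H)\times l}:z_u^\top x_v+x_u^\top z_v=0\text{ for all }uv\in E(H)\},$$
and their dimensions are $s_l(H)$ and $f_l(H)$. These dimensions, and those of coordinate projections of the two spaces, are the same for all generic matrices. Since $F_l(H)$ is the orthogonal complement of $\{KX:K\in\mathbb S(H)\}$,
$$s_l(H)-f_l(H)=|E(H)|-l\,|V(H)|.\tag{3}$$

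**Definition 1.** The *stressed part* of $H$ at level $m$ consists of the edges on which some element of $L_m(H)$ is nonzero, together with their endpoints. The graph $H$ is *$m$-stressed* if it equals its stressed part.

The stressed part is $m$-stressed and has the same stresses as $H$. Any $m$ rows of $X$ are independent, so all degrees in an $m$-stressed graph exceed $m$.

The following fact is familiar from the theory of global rigidity (Connelly, 2005; Gortler et al., 2010).

**Lemma 1.** *For $K\in L_l(H)$ and $Y\in\mathbb R^{V(H)\times l}$ there is $K'\in\mathbb S(H)$ with $K'X=KY$. Consequently, $KZ=0$ for all $Z\in F_l(H)$.*

*Proof.* The map $K\mapsto KX$ has maximal rank at a generic $X$, hence constant rank nearby. So there is a smooth curve $K(\epsilon)$ in $\mathbb S(H)$ with $K(0)=K$ and $K(\epsilon)(X-\epsilon Y)=0$. Its derivative at zero is the required $K'$. If $Z$ is a flex, then $\operatorname{tr}(Z^\top KY)=\operatorname{tr}(Z^\top K'X)=0$ for every $Y$, so $KZ=0$. ∎

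## 3. A sufficient number of observations

### 3.1. Removing one observation

Removing a column of $X$ enlarges the space of stresses. We first show that the enlargement is visible on every set of edges at a vertex. Let
$$W_l(u)=\{Ke_u:K\in L_l(H)\}\subseteq\mathbb R^{\operatorname{bd}(u)},$$
where $e_u$ is a coordinate vector.

**Lemma 2.** *Let $H$ be $m$-stressed, let $T\subseteq\operatorname{bd}(u)$, and let $r_l$ be the codimension of the projection of $W_l(u)$ in $\mathbb R^T$. Then $r_{l-1}\le(1-1/l)\,r_l$ for $1\le l\le m$. In particular, $r_l\le|T|\,l/m$.*

*Proof.* Write $P(K)=(K_{uv})_{v\in T}$ and work at level $l$. Let $L^i$ be the space of stresses for $X$ with column $i$ removed. It contains $L_l(H)$, and by genericity $P(L^i)$ has codimension $r_{l-1}$.

For $v\in T$ choose $K\in L_m(H)\subseteq L_l(H)$ with $K_{uv}\neq0$. Put $J=e_ve_v^\top$ and $M=JK+KJ$. Then $M\in\mathbb S(H)$ and
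$$MX=KJX=\sum_{i=1}^lKY_i,$$
where $Y_i$ agrees with $JX$ in column $i$ and is zero elsewhere. Lemma 1 gives $K_i\in\mathbb S(H)$ with $K_iX=KY_i$. Thus $K_i\in L^i$ and $M-\sum_iK_i\in L_l(H)$, so $M\in\sum_iL^i$.

If $v\ne u$, then $P(M)=K_{uv}e_v$. If $v=u$, then $P(M-K)=K_{uu}e_u$. Hence $\sum_iP(L^i)=\mathbb R^T$. Modulo $P\{L_l(H)\}$, a space of dimension $r_l$ is therefore spanned by $l$ subspaces of dimension $r_l-r_{l-1}$. This gives the first assertion, and the second follows because $r_m\le|T|$. ∎

### 3.2. Bounding the number of flexes

The spaces $W_l(u)$ have nearly disjoint supports. We next show that together they span nearly everything. The method is that of rank bounds for design matrices (Barak et al., 2011; Dvir et al., 2014, 2018), with a scaling of the kind used by Barthe (1998).

**Lemma 3.** *Let $H$ be $m$-stressed, $T\subseteq V(H)$ and $0\le k<m$. The vectors $z$ that vanish outside $T$ and satisfy $Kz=0$ for all $K\in L_{m-k}(H)$ form a space of dimension at most $|T|\,t/(k+t)$.*

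*Proof.* We may assume $k\ge1$ and $T\neq\emptyset$. For each $u$ with $T_u=T\cap\operatorname{bd}(u)$ nonempty, let the columns of $B_u$ be a basis for the projection of $W_{m-k}(u)$ in $\mathbb R^T$. Rows outside $T_u$ are zero. By Lemma 2, the rows indexed by any $A\subseteq T_u$ have rank at least $|A|k/m$.

A nonnegative vector whose sum over every set of rows is at most the rank of that set is a convex combination of indicators of independent sets (Edmonds, 1970). Extending these sets to bases, we obtain a random row basis $I$ of $B_u$ that contains each $v\in T_u$ with probability $p_{uv}\ge k/m$. All degrees exceed $m$, so $\beta_v=\sum_up_{uv}>k$ for $v\in T$.

For $\theta\in\mathbb R^T$ and $\Theta=\operatorname{diag}(\theta)$, consider
$$\psi(\theta)=\sum_u\log\det(B_u^\top e^{\Theta}B_u)-\sum_{v\in T}\beta_v\theta_v .$$
For every row basis $I$, the Cauchy–Binet formula bounds the term for $u$ from below by $\log(\det B_{u,I})^2+\sum_{v\in I}\theta_v$. Averaging over $I$ shows that $\psi$ is bounded below. Its gradient therefore takes arbitrarily small values.

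Let $P_u$ be the orthogonal projection onto the column space of $e^{\Theta/2}B_u$, and let $M=\sum_uP_u$. Then $\partial\psi/\partial\theta_v=M_{vv}-\beta_v$, so we can choose $\theta$ with $M_{vv}\ge k$ for all $v$. Each $z$ in the statement satisfies $B_u^\top z=0$ for all $u$, and hence $Me^{-\Theta/2}z=0$.

It remains to bound the rank of $M$. Let $R$ be $M$ scaled to a correlation matrix. For $v\ne w$, the entry $(P_u)_{vw}$ is nonzero for at most $t$ vertices $u$. The Cauchy–Schwarz inequality and $P_u^2=P_u$ give
$$\sum_{w\ne v}R_{vw}^2\le\frac{t}{kM_{vv}}\sum_u\sum_w(P_u)_{vw}^2=\frac tk .$$
Thus $\operatorname{rank}M\ge(\operatorname{tr}R)^2/\operatorname{tr}(R^2)\ge|T|\,k/(k+t)$. ∎

**Proposition 1.** *Let $H$ be $m$-stressed and $T\subseteq V(H)$. The flexes at level $m$ whose rows vanish outside $T$ form a space of dimension at most $\gamma_m|T|$, where*
$$\gamma_m=1+t\log(1+m/t).$$
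*In particular, $f_m(H)\le\gamma_m|V(H)|$.*

*Proof.* Let $F^l$ consist of those flexes in the statement whose columns after the $l$th are zero. The first $l$ columns of an element of $F^l$ form a flex at level $l$. By Lemma 1, its $l$th column is annihilated by $L_l(H)$. Lemma 3 gives
$$\dim F^l-\dim F^{l-1}\le|T|\,t/(m-l+t).$$
Now sum over $l$ and use $\sum_{k=0}^{m-1}t/(k+t)\le\gamma_m$. ∎

### 3.3. Existence and starting values

**Theorem 1.** *If $\mathcal G$ satisfies (1) and*
$$n\ge\pi(\mathcal G)+1+t\log(1+n/t),$$
*then the maximum likelihood estimator based on $n$ observations exists with probability one. Moreover, the linear equations*
$$(XZ^\top+ZX^\top)(\mathcal G)=-I\tag{4}$$
*then have a solution $Z$ with probability one. For $\epsilon>0$ with $\epsilon\|(ZZ^\top)(\mathcal G)\|<1$ in spectral norm, the matrix*
$$\Sigma^0=n^{-1}\left\{(X+\epsilon Z)(X+\epsilon Z)^\top+\epsilon I-\epsilon^2(ZZ^\top)(\mathcal G)\right\}$$
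*is positive definite and satisfies $\Sigma^0(\mathcal G)=S(\mathcal G)$.*

*Proof.* Suppose that the stressed part $H$ of $\mathcal G^\circ$ at level $n$ is nonempty. By (3) and Proposition 1,
$$\pi(\mathcal G)|V(H)|\ge|E(H)|=n|V(H)|-f_n(H)+s_n(H)>(n-\gamma_n)|V(H)|,$$
contrary to the assumption.

Hence $K\mapsto KX$ is injective on $\mathbb S(\mathcal G^\circ)$ for generic $X$. Its adjoint is surjective, so (4) can be solved. The identity $\Sigma^0(\mathcal G)=S(\mathcal G)$ follows from (4). The first term in $\Sigma^0$ is positive semidefinite, and the last two have a positive definite sum. ∎

The final step is a constructive form of the bound by the generic completion rank in Uhler (2012). Observe that $\Sigma^0$ is a dually feasible starting value for neighbourhood coordinate descent.

The gain is substantial at moderate sample sizes. The data analysed by Højsgaard and Lauritzen (2021) have 101 degrees of freedom. Among regular graphs of girth five, the colouring number then guarantees existence up to degree 100, and Theorem 1 does so up to degree 182.

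## 4. A necessary number of observations

### 4.1. Locally linear flexes

If $n<\pi(\mathcal G)$, then (3) yields a stress, but only a positive semidefinite stress prevents existence of the estimate. To obtain one we shall find a rigid subgraph.

The first step shows that a vertex whose removal creates few flexes has a neighbourhood on which all flexes at a somewhat lower level are linear. Villányi (2025) draws a related conclusion when the removal creates no flexes at all.

**Lemma 4.** *Let $H$ be $m$-stressed and without loops, let $1\le n\le m$, and suppose that $f_m(H-u)-f_m(H)\le m-n$. Then for each $Z\in F_n(H)$ there is a unique $n\times n$ matrix $A_u$ such that*
$$z_v=A_ux_v\quad(v\in\operatorname{bd}(u)),\qquad z_u=-A_u^\top x_u.$$

*Proof.* Apply Lemma 2 with $T=\operatorname{bd}(u)$. Since
$$s_m(H)-s_m(H-u)=\dim W_m(u)=\deg(u)-r_m,$$
equation (3) gives $r_m-m=f_m(H-u)-f_m(H)\le m-n$.

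If $r_l>l$, Lemma 2 and integrality give $r_{l-1}\le r_l-2$. If $r_l\le l$, the lemma gives $r_{l-1}\le l-1$. So, as $l$ decreases, $r_l-l$ drops by at least one at each step until it is nonpositive, and then stays nonpositive. Hence $r_n\le n$.

The orthogonal complement of $W_n(u)$ in $\mathbb R^{\operatorname{bd}(u)}$ is therefore spanned by the $n$ independent columns of $X$ restricted to $\operatorname{bd}(u)$. By Lemma 1 it contains the restricted columns of $Z$, and this determines $A_u$. The flex equations at $u$ now read $(z_u+A_u^\top x_u)^\top x_v=0$ for $v\in\operatorname{bd}(u)$, and these $x_v$ span $\mathbb R^n$. ∎

Sets that carry different linear maps cannot overlap much. The next lemma is related to the formula for generic intersections of subspaces in Brakensiek et al. (2023), but has a short direct proof.

**Lemma 5.** *Let $C_1,\ldots,C_q$, $q\ge1$, be sets of at least $n$ vertices each. Suppose that there are distinct $n\times n$ matrices $A_i$ and a matrix $Z$ such that, at level $n$, $z_v=A_ix_v$ for all $v\in C_i$. Then*
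$$\sum_i(|C_i|-n)\le\Big|\bigcup_iC_i\Big|-n.$$

*Proof.* The space $\{w\in\mathbb R^{C}:X^\top w=0\}$ has dimension $|C|-n$ when $|C|\ge n$. It suffices to show that these spaces are linearly independent for $C_1,\ldots,C_q$.

Call $(w_i)$ a *relation* if $w_i\in\mathbb R^{C_i}$, $X^\top w_i=0$ and $\sum_iw_i=0$. These equations have constant rank near a generic $X$. Fix a vertex $v$ and $a\in\mathbb R^n$. Differentiating a relation along $X-\epsilon e_va^\top$, as in Lemma 1, gives $w_i'\in\mathbb R^{C_i}$ with $\sum_iw_i'=0$ and $X^\top w_i'=w_i(v)a$. Hence
$$0=\sum_iZ^\top w_i'=\sum_iA_iX^\top w_i'=\sum_iw_i(v)A_ia.$$

Choose $a$ and $b$ so that the numbers $\lambda_i=b^\top A_ia$ are distinct. As $v$ was arbitrary, $(\lambda_iw_i)$ is again a relation. By iteration, $\sum_i\lambda_i^jw_i=0$ for all $j\ge0$, and so every $w_i$ is zero. ∎

### 4.2. Finding a rigid subgraph

Dividing each row of $X$ by its last coordinate identifies $L_n(H^\circ)$ with the equilibrium stresses of a generic bar framework on $H$ in $\mathbb R^{n-1}$ (Gross and Sullivant, 2018; Bernstein et al., 2024). By (3), a simple graph $H$ with at least $n$ vertices is therefore generically rigid in $\mathbb R^{n-1}$ exactly when $f_n(H^\circ)=n(n-1)/2$. This means that every flex of $H^\circ$ has the form $z_v=Ax_v$ with $A$ skew-symmetric.

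**Proposition 2.** *Let $\mathcal G$ satisfy (1), and let $n$ and $k$ be positive integers with*
$$k^3\ge18n^2\{2+t\log(1+2n/t)\},\qquad4k\le n,\qquad\pi(\mathcal G)\ge n+4k+1.\tag{5}$$
*Assume that*

(B) *no bipartite subgraph of $\mathcal G$ on fewer than $n(n+1)/2$ vertices has average degree above $2n$.*

*Then $\mathcal G$ has a subgraph on more than $n$ vertices that is generically rigid in $\mathbb R^{n-1}$.*

*Proof.* Put
$$m=n+k,\qquad\gamma=2+t\log(1+2n/t),\qquad\mu=8n^2/k^2,\qquad b=(m+2k)n.$$
Condition (5) gives $k\ge288\gamma$. This forces $t\le n$, since otherwise $\gamma>n$, and it follows that $\gamma>t$. We shall use the consequences
$$k\ge12t,\qquad(\mu+1)\gamma\le k/2,\qquad m+3k\le2n,\qquad\gamma\ge\gamma_m+1.\tag{6}$$
Subgraphs in this proof have no loops, and $s$, $f$ and stressed parts refer to level $m$.

*Step 1: controlling the degrees.* Choose a minimal nonempty set $U$ that spans at least $(m+3k)|U|$ edges, and keep exactly this many of them. Call a vertex *light* if its degree is now at most $\mu k$.

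At most $4n|U|/(\mu k)=k|U|/(2n)$ vertices are not light. By minimality of $U$ they span at most $k|U|$ edges, which we delete. The resulting graph $G_1$ has at least $(m+2k)|U|$ edges, each with a light endpoint.

*Step 2: choosing the subgraph.* For an $m$-stressed graph $H$, define
$$\Psi(H)=s(H)+\mu f(H)-2k|V(H)|.$$
Call $H$ *admissible* if it is a nonempty $m$-stressed subgraph of $G_1$ with $\Psi(H)\ge-b$. The constant $b$ plays the same role as the additive constant in the argument of Mader (1972).

By (3), $s(G_1)\ge2k|U|$, so the stressed part of $G_1$ is admissible. Let $H$ be admissible with as few vertices as possible, and put $h=|V(H)|$. We shall prove that $H$ is rigid.

All degrees in $H$ exceed $m$, so $h>n$, and (2) and (6) give
$$kh\ge12n^2.\tag{7}$$
Proposition 1 gives $\Psi(H)\le s(H)-kh$. As $b\le2n^2$, we get $s(H)\ge10n^2>\mu k$.

*Step 3: removing a light vertex.* We claim that every light vertex $u$ of $H$ satisfies
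$$g:=f(H-u)-f(H)<k.\tag{8}$$

First, $H-u$ is $(m-1)$-stressed; this is a form of coning (Whiteley, 1983). Indeed, let $Q$ have the columns $x_{um}e_i-x_{ui}e_m$ for $i<m$. Row $u$ of $XQ$ is zero, and the other rows form a generic matrix. Deleting row and column $u$ from any stress of $H$ gives a stress for that matrix.

Let $H'$ be the stressed part of $H-u$ at level $m$, and put $T=V(H-u)\setminus V(H')$. We have $s(H')\ge s(H)-\mu k>0$, so $H'$ is nonempty.

Consider the flexes of $H-u$ at level $m$ that vanish outside $T$. Their last column accounts for at most $|T|$ dimensions. By Proposition 1, those with last column zero account for at most $\gamma_{m-1}|T|$. Thus $f(H')\ge f(H-u)-\gamma|T|$, and
$$\Psi(H')\ge\Psi(H)-\mu k+\mu g+(2k-\mu\gamma)|T|\ge\Psi(H)+\mu(g-k).$$
Since $H'$ is not admissible, (8) follows.

*Step 4: splitting a flex into pieces.* Let $Z\in F_n(H^\circ)$. From now on $x_v$ refers to level $n$. Lemma 4 and (8) give a matrix $A_u$ for each light vertex $u$. For a matrix $A$, put
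$$A^*=-A^\top,\qquad C(A)=\{v\in V(H):z_v=Ax_v\}.$$
Then $\operatorname{bd}(u)\subseteq C(A_u)$ and $u\in C(A_u^*)$.

Group the light vertices according to the unordered pair $\{A_u,A_u^*\}$. For group $i$, with pair $\{A_i,A_i^*\}$, let the *piece* $H_i=(V_i,E_i)$ consist of the edges at the vertices of the group, together with their endpoints. The pieces cover $E(H)$, and each edge of $H_i$ joins $C(A_i)$ to $C(A_i^*)$. Define
$$w_i=\sum_{A\in\{A_i,A_i^*\}}\max\{|C(A)|-n,0\},$$
with a single term if $A_i=A_i^*$. Then $|V_i|\le w_i+2n$, and Lemma 5 gives
$$\sum_iw_i\le h-n.\tag{9}$$

We claim that if $|E_i|>(m+k)w_i$, then $s(H_i)>0$ and $A_i$ is skew-symmetric.

Every light vertex satisfies $\deg(u)\le|C(A_u)|\le(n+1)\{|C(A_u)|-n\}$. If the vertices of group $i$ had distinct matrices $A_u$, we would therefore have $|E_i|\le(n+1)w_i$. So two of them share a matrix. Their neighbourhoods together contain at least $2m-t\ge2n$ vertices, whence $w_i\ge n$ and $|V_i|\le3w_i$. The average degree of $H_i$ thus exceeds $2n/3$, and (2) yields
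$$3t|V_i|\ge n^2.\tag{10}$$
It follows that $k|V_i|\ge4n^2\ge2n(m+k)$, and so
$$|E_i|>(m+k)(|V_i|-2n)\ge m|V_i|.$$
By (3), $s(H_i)>0$.

Suppose now that $A_i+A_i^\top\ne0$. The loop equations $z_v^\top x_v=0$ give $x_v^\top A_ix_v=0$ on $V_i$. No quadric passes through $n(n+1)/2$ generic vectors, so $|V_i|<n(n+1)/2$. On $D=C(A_i)\cap C(A_i^*)$ we have $(A_i+A_i^\top)x_v=0$, so $|D|<n$.

Let $a_v$ be the number of neighbours of $v$ in $H_i$ that lie in $D$. By (1), $\sum_va_v(a_v-1)\le tn^2$. The Cauchy–Schwarz inequality and (10) bound the number of edges of $H_i$ meeting $D$ by
$$\sum_{v\in V_i}a_v\le|V_i|+n(t|V_i|)^{1/2}\le3t|V_i|\le k|V_i|.$$
Deleting these edges leaves a bipartite graph on $V_i$ with more than $n|V_i|$ edges. This contradicts (B) and proves the claim.

*Step 5: one piece contains all vertices.* Let $\mathcal I$ index the pieces for which $A_i$ is skew-symmetric and $s(H_i)>0$. For $i\in\mathcal I$, let $H_i'$ be the stressed part of $H_i$, with vertex set $V_i'$. All sums and unions below are over $\mathcal I$.

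Put $T=V(H)\setminus\bigcup V_i'$. Restricting flexes and applying Proposition 1 to the kernel of the restriction gives
$$f(H)\le\sum f(H_i)+\gamma|T|,\qquad f(H)\le\sum f(H_i')+\gamma|T|.$$
For $i\in\mathcal I$ we have $w_i\ge|V_i|-n$. By Step 4, every other piece has at most $(m+k)w_i$ edges. Hence (9) gives
$$|E(H)|\le\sum|E_i|+(m+k)\Big\{h-n-\sum(|V_i|-n)\Big\}.$$

By (3), we have
$$\Psi(H)=|E(H)|+f(H)+\mu f(H)-(m+2k)h,\qquad|E_i|+f(H_i)=s(H_i')+m|V_i|.$$
We insert the bound for $|E(H)|$, the first flex bound for the term $f(H)$ and the second for the term $\mu f(H)$. Using (6) and $|V_i|\ge|V_i'|$, we obtain
$$\Psi(H)\le\sum\{\Psi(H_i')+b\}+k\sum(|V_i'|-n)-(m+k)n-kh+k|T|/2.$$

If $\mathcal I$ were empty, this and (7) would give $\Psi(H)\le-kh/2<-b$. So $\mathcal I$ is nonempty, and Lemma 5 gives $\sum(|V_i'|-n)\le h-|T|-n$. Therefore
$$0\le\Psi(H)+b\le\sum\{\Psi(H_i')+b\},$$
and some $H_i'$ is admissible. By the choice of $H$, we have $V(H)=V_i'\subseteq C(A_i)$. Thus $z_v=A_ix_v$ for all $v$, with $A_i$ skew-symmetric. As $Z$ was arbitrary, $H$ is rigid. ∎

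### 4.3. The threshold

We need two results from rigidity theory, both for graphs on at least $r+2$ vertices.

- A graph that is generically rigid in $\mathbb R^{r+1}$ is generically globally rigid in $\mathbb R^r$ (Jordán, 2017).
- A graph that is generically globally rigid in $\mathbb R^r$ has a nonempty open set of frameworks in $\mathbb R^r$, each with a positive semidefinite equilibrium stress matrix of nullity $r+1$ (Connelly et al., 2020).

The use of the second result to bound thresholds is due to Bernstein et al. (2024).

**Theorem 2.** *Under (1), (5) and* (B), *we have $\operatorname{mlt}(\mathcal G)\ge n$. Moreover, the model contains distributions under which the estimator based on $n-1$ observations exists with arbitrarily small probability.*

*Proof.* Let $H$ be the subgraph from Proposition 2. Let $\mathcal U$ be the interior of the set of $V(H)\times(n-1)$ matrices of full rank whose column space is the kernel of a positive semidefinite element of $\mathbb S(H^\circ)$. This set is invariant under rescaling of rows and under right multiplication by invertible matrices. The two cited results, with $r=n-2$ and homogeneous coordinates, show that it is nonempty. The estimate does not exist if the data on $V(H)$ lie in $\mathcal U$.

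Choose $X_0\in\mathcal U$ with corresponding matrix $K$, extended by zeros to $V$. The concentration matrix $I+\sigma K$ belongs to the model for all $\sigma>0$. As $\sigma\to\infty$, the data on $V(H)$ converge in distribution to $X_0M$, where $M$ is almost surely invertible. Since $\mathcal U$ is open, the probability that they lie in $\mathcal U$ tends to one. Non-existence persists when observations are removed, so $\operatorname{mlt}(\mathcal G)\ge n$. ∎

If $t=o(\pi)$, then (5) can be met with $k=o(\pi)$ and $n=\{1-o(1)\}\pi$. Under (B), Theorems 1 and 2 then agree to leading order. For small $t$, condition (B) is automatic.

**Corollary 1.** *There is an absolute constant $c$ such that every graph satisfying (1) with $t=7$ and having $\pi=\pi(\mathcal G)\ge2$ obeys*
$$\pi-c\,\pi^{2/3}(\log\pi)^{1/3}\le\operatorname{mlt}(\mathcal G)\le\pi+c\log\pi.$$
*This applies in particular to graphs without four-cycles.*

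*Proof.* We may assume that $\pi$ is large, since $\operatorname{mlt}\le\operatorname{col}<2\pi$. The upper bound follows from Theorem 1.

For the lower bound, let $k$ be the least integer with $k^3\ge18\pi^2\{2+7\log(1+\pi)\}$, and put $n=\lfloor\pi\rfloor-4k-1$. Then (5) holds. By (2), a subgraph of average degree above $2n$ has at least $2n(2n-1)/7$ vertices. This is at least $n(n+1)/2$ for $n\ge11$, so (B) holds and Theorem 2 applies. ∎

For regular graphs in this class, including hypercubes, the threshold is thus asymptotically half the colouring number.

Observe that (B) cannot be omitted in general. A bipartite graph on $d$ vertices has threshold $O(d^{1/2})$ (Blekherman and Sinn, 2019). Yet a random balanced bipartite graph with degrees of order $d^{2/3}$ has $t=o(\pi)$ and $\pi$ of order $d^{2/3}$.

## 5. Samples in general position

The starting value of Højsgaard and Lauritzen (2021) works for every $S$ of *generic rank* $n$, which means that any $n$ rows of $X$ are linearly independent. This is a stronger requirement than existence with probability one, and the factor of two cannot be gained for it. By the bounds of Ben-David (2015), the colouring number is exact in this sense for every regular graph whose connectivity equals its degree. For general graphs, no efficiently checkable necessary and sufficient condition exists unless P = NP.

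**Proposition 3.** *It is NP-hard to decide, given $\mathcal G$ and $n$, whether the estimate fails to exist for some $S$ of generic rank $n$.*

*Proof.* It is NP-hard to decide whether the vertices of a graph $\Gamma$ can be assigned nonzero vectors in $\mathbb R^3$ so that adjacent vertices get orthogonal vectors (Peeters, 1996).

Let $C$ be the vertex set of $\Gamma$, and put $n=2|C|-1$. Form $\mathcal G$ from the complement of $\Gamma$ by adding three disjoint cliques $D_1,D_2,D_3$ of size $|C|$. Join each of them completely to $C$, with no edges between different cliques.

Suppose that any $n$ rows of $X$ are independent, and that $K=K(\mathcal G)\ne0$ is positive semidefinite with $KX=0$. Up to scale there is a unique nonzero $w_i$ supported on $C\cup D_i$ with $X^\top w_i=0$, and it has no zero entry there. The rows of $K$ in $D_i$ are multiples of $w_i^\top$. By symmetry they agree with those of $\lambda_iw_iw_i^\top$ for some $\lambda_i\ge0$. The matrix $K-\sum_i\lambda_iw_iw_i^\top$ is supported on $C\times C$ and annihilates $X$, so it is zero. The vectors $\{\lambda_i^{1/2}w_i(v)\}_{i=1}^3$, $v\in C$, form an assignment of the required kind.

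Conversely, rotate such an assignment so that no coordinate vanishes. Let $w_i$ equal its $i$th coordinate on $C$, one on $D_i$ and zero elsewhere. Then $K=\sum_iw_iw_i^\top$ satisfies $K=K(\mathcal G)$. Every nonzero vector in its range has at least $2|C|=n+1$ nonzero entries, so its kernel projects onto every set of $n$ coordinates. Almost any $n$ vectors from this kernel therefore form a matrix $X$ in which any $n$ rows are independent, and for which the estimate does not exist. ∎

## 6. Discussion

We have shown that comparing the number of parameters with the number of observed values gives the maximum likelihood threshold to leading order, unless neighbourhoods overlap heavily or the graph has a small, dense, bipartite subgraph. A colouring number above the degrees of freedom is therefore no reason to abandon a model, and equation (4) may still supply a starting value.

The proofs also bear on Maxwell's edge count in rigidity theory. For every $\epsilon>0$ and all large $r$, a graph without four-cycles is independent in $\mathbb R^r$ if all its subgraphs have average degree at most $(2-\epsilon)r$. It contains a rigid subgraph on more than $r+1$ vertices if some subgraph has average degree at least $(2+\epsilon)r$.

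We have not determined the threshold exactly. The constants in (5) make Theorem 2 an asymptotic statement, and we do not know whether the error terms in Corollary 1 can be replaced by a constant.
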